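# Dimension-free error bounds for polynomial second-order cone complementarity problems with the Cartesian P-property

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence rates of penalty methods for the second-order cone complementarity problem (SOCCP) are usually derived from a uniform ξ-P property that is assumed at the outset. We prove that for polynomial data this uniformity is automatic on compact sets, with an exponent that does not depend on the dimension. Let $F$ be a polynomial map of degree at most $d$, with $r$ blocks of arbitrary sizes, that has the Cartesian P-property on an open set. Then $F$ is a uniform ξ-P function on every compact subset, and ξ depends only on $d$ and $r$. If the open set contains a solution of the SOCCP, the natural residual gives a local error bound with exponent $1/D$, where $D=d^{1+r(r-1)/2}$. For the standard smoothing functions, the smoothing power penalty method then has error $O((\alpha^{-1/\sigma}+\alpha\mu^\sigma)^{1/D})$. For odd $d$, no number below $d^r$ can replace $D$, so these results are optimal for one or two cones. When the blocks are coupled linearly, we obtain $d^r$ for every $r$.

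**Keywords** Second-order cone · Polynomial complementarity problem · Cartesian P-property · Error bound · Penalty method

**Mathematics Subject Classification** 90C33 · 90C31 · 14P10

## 1 Introduction

Write $\mathbb R^n=\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_r}$ and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}$, where
$$\mathcal K^{m}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\}$$
is the second-order cone and $\mathcal K^1=\mathbb R_+$. Given $F=(F_1,\dots,F_r)$ with $F_\nu:\mathbb R^n\to\mathbb R^{n_\nu}$, the second-order cone complementarity problem (SOCCP) asks for $x=(x^1,\dots,x^r)$ such that
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad\langle x,F(x)\rangle=0.\tag{1}$$
Throughout, $F$ is a polynomial map of degree at most $d\ge1$. This covers linear and tensor problems, and for $\mathcal K=\mathbb R^n_+$ it is the polynomial complementarity problem of Gowda [6].

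Power penalty methods for (1) were developed in [8, 9]. Nguyen, Alcantara, Hao and Chen [14] proposed solving the smooth equations
$$H_{\mu,\alpha}(x):=F(x)-\alpha\,\Phi^-(\mu,x)^\sigma=0,\tag{2}$$
where $\alpha,\mu,\sigma>0$ and $\Phi^-(\mu,x)$ smooths the projection of $-x$ onto $\mathcal K$. They proved an error bound $O(\alpha^{-1/(\xi\sigma)})$ for sufficiently small $\mu$. Their hypothesis, taken from [18], is that $F$ is a *uniform ξ-P function*: for some $\rho>0$ and all $x,y$,
$$p_F(x,y):=\max_\nu\,\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle\ge\rho\|x-y\|^\xi.\tag{3}$$
The rate is thus governed by an exponent that is part of the hypothesis. The qualitative counterpart of (3) is the *Cartesian P-property* on a set Ω, which only requires $p_F(x,y)>0$ for distinct $x,y\in\Omega$; see [3, Sect. 3.5]. We ask what rate this property gives by itself when $F$ is polynomial.

The Łojasiewicz inequality shows that some exponent works on each compact set. However, its effective versions [10], and the resulting error bounds for polynomial systems and complementarity problems [11, 15], involve exponents that grow exponentially with $n$. They say little about problems with a few large cones. Dimension-free exponents are known for convex polynomials [19], which also have strong local-to-global properties [17]. Those results rest on convexity, whereas a map with the Cartesian P-property need not be monotone, let alone a gradient.

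We show that the sizes of the cones play no role. Put
$$D_0=1,\qquad D_k=d^{\,1+k(k-1)/2}\quad(k\ge1),$$
and suppose that $F$ has the Cartesian P-property on an open set Ω. Our contributions are the following.

1. Inequality (3) holds on each compact subset of Ω with $\xi=D_r+D_{r-1}$. This follows from Theorem 3.6, which carries a lower bound at one scale down to all smaller scales. Both the exponent and the constant in that theorem are independent of $n$.
2. If Ω contains a solution of (1), then the natural residual and the equations (2) satisfy local error bounds with exponent $1/D_r$ (Theorems 4.1 and 4.2).
3. For odd $d$, these exponents are optimal when $r\le2$. For linearly coupled blocks, the error bounds hold with exponent $1/d^r$, which for odd $d$ is optimal for every $r$.

For general maps with $r\ge3$, we do not close the gap between $d^r$ and $D_r$.

The proof restricts $F$ to one line in each block, which leaves $r$ variables. For $r=1$, Chebyshev's inequality finishes the argument, as it does for convex polynomials. For $r\ge2$, one cannot simply apply a Łojasiewicz inequality in $r$ variables, because the lines move with the point and such inequalities are not uniform in families. For instance, if $N$ is even, the cubic $s\mapsto s((s-t)^2+t^N)$ has the single real zero $0$ for every $t$, yet its value at $s=t$ is $t^{N+1}$. Bernstein-type inequalities for algebraic functions [16] do not apply either, since they require a branch that is holomorphic in a fixed disc.

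We obtain uniformity from a parity argument. Its ingredients are classical: injectivity on real points forces odd multiplicities, an idea that goes back at least to [1], and our change of sign is the one behind the Baer–Krull theorem [2, Sect. 10.1].

Section 2 collects the tools. Section 3 proves the uniformity theorem. Section 4 applies it to (1) and (2) and gives the examples, and Sect. 5 concludes.

## 2 Preliminaries

We use the norm $|x|=\max_\nu\|x^\nu\|$ and the balls $B(a,R)=\{x:|x-a|\le R\}$. For $x\ne y$, define
$$g_F(x,y)=\max_{\nu:\,x^\nu\ne y^\nu}\frac{\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle}{\|x^\nu-y^\nu\|}.$$
Then $g_F(x,y)>0$ if and only if $p_F(x,y)>0$, and in that case $g_F(x,y)\ge p_F(x,y)/|x-y|$. Hence, under the Cartesian P-property, $g_F$ has a positive infimum on every compact set of pairs of distinct points. When all blocks are scalars, a map with this property is called a *P-function*. Such a map is injective.

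### 2.1 The second-order cone and the penalty term

For $m\ge2$, a *frame* in $\mathbb R^m$ is a pair $u^{(i)}=\frac12(1,(-1)^iw)$, $i=1,2$, with $\|w\|=1$. Every $x$ can be written as $\lambda_1u^{(1)}+\lambda_2u^{(2)}$ in some frame. For $f:\mathbb R\to\mathbb R$, the vector
$$f^{\rm soc}(x)=f(\lambda_1)u^{(1)}+f(\lambda_2)u^{(2)}$$
does not depend on the representation. Two orthogonal vectors in $\mathcal K^m$ have a common frame, in which their coefficients satisfy $a_i,b_i\ge0$ and $a_ib_i=0$; see [4]. For $m=1$, we put $f^{\rm soc}=f$.

The vector $\Phi^-(\mu,x)^\sigma$ in (2) is obtained by applying $f^{\rm soc}$, with $f=\phi^-(\mu,\cdot)^\sigma$, to each block of $x$.

**Assumption 2.1** The function $\phi^-(\mu,\cdot)$ is continuous, nonnegative and nonincreasing, and there is $\kappa>0$ such that $|\phi^-(\mu,t)-\max\{0,-t\}|\le\kappa\mu$ for all $\mu>0$ and $t\in\mathbb R$.

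The functions $\mu\ln(1+e^{-t/\mu})$ and $\frac12(\sqrt{t^2+4\mu^2}-t)$ used in [14] satisfy this assumption.

**Lemma 2.1** (cf. [14, Lemma 3.2]) *Under Assumption 2.1, $g_{H_{\mu,\alpha}}\ge g_F$.*

*Proof* Let $x=\sum_i\lambda_iu^{(i)}$ and $y=\sum_j\lambda_j'u'^{(j)}$ belong to one block. Then
$$\langle x-y,f^{\rm soc}(x)-f^{\rm soc}(y)\rangle=\sum_{i,j}(\lambda_i-\lambda_j')(f(\lambda_i)-f(\lambda_j'))\langle u^{(i)},u'^{(j)}\rangle .$$
This is nonpositive when $f$ is nonincreasing. □

**Lemma 2.2** *Let $H:B(a,R)\to\mathbb R^n$ be continuous. There is $x\in B(a,R)$ such that $\langle x^\nu-a^\nu,H_\nu(x)\rangle\le0$ for all ν, and such that $H(x)=0$ if $|x-a|<R$.*

*Proof* By the Hartman–Stampacchia theorem [3, Corollary 2.2.5], some $x\in B(a,R)$ satisfies $\langle H(x),y-x\rangle\ge0$ for all $y\in B(a,R)$. This gives the second claim. For the first, let $y$ be $x$ with its νth block replaced by $a^\nu$. □

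### 2.2 Generalized power series

Let $\mathbb H$ be the field of Hahn series $z=\sum_wc_w\tau^w$, with real coefficients and with exponents in a well-ordered, hence countable, subset of $\mathbb R$. The *valuation* $v(z)$ is the least exponent, with $v(0)=\infty$. The corresponding term is the *leading term*, and the sign of its coefficient is the sign of $z$. Thus $|z|\le|z'|$ implies $v(z)\ge v(z')$. The valuation of a vector is the least valuation of its entries.

The elements of $\mathfrak m=\{z:v(z)>0\}$ are called *infinitesimal*. If $v(z)\ge0$, then $\bar z\in\mathbb R$ denotes the coefficient of $\tau^0$. We apply the bar entrywise to vectors and coefficientwise to polynomials. We need three standard facts.

**(F1)** The field $\mathbb H[\sqrt{-1}]$ of series with complex coefficients is algebraically closed [12], so $\mathbb H$ is real closed. Hence first-order statements pass between $\mathbb R$ and $\mathbb H$ [2, Sect. 5.2]. This applies to Lemma 2.2 for polynomial maps of a given degree. It also applies to the fact that the Jacobian of a polynomial P-function on a cube has nonnegative principal minors [13].

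**(F2)** Over $\mathbb H$, a continuous semialgebraic function on a closed bounded interval attains its extrema and all intermediate values. A continuous semialgebraic injection on a closed bounded set has a continuous inverse. A semialgebraic function $f$ of one variable satisfies $P(t,f(t))=0$ for some nonzero polynomial $P$. See [2, Chap. 2].

**(F3)** Over an algebraically closed field, $k$ equations of degree at most $d$ in $k$ unknowns have at most $d^k$ isolated solutions, counted with multiplicity [5, Sect. 12.3].

The next lemma turns information about slopes into an inequality.

**Lemma 2.3** *Let $\psi:(0,\infty)\to[0,\infty]$ be nondecreasing, let $\theta>0$, and let $\mathcal L$ be a finite set of lines in $\mathbb R^2$ whose slopes have modulus at least θ. Suppose that for every β outside a countable set, either $\psi(\beta)\ge\theta\beta$ or $(\beta,\psi(\beta))$ lies on a line of $\mathcal L$. Then $\psi(\beta)\ge\theta\beta$ for all $\beta>0$.*

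*Proof* Suppose $\psi(\beta_1)<\theta\beta_1$. Set $\psi(0)=0$ and $\beta_0=\sup\{\beta\in[0,\beta_1]:\psi(\beta)\ge\theta\beta\}$. Monotonicity gives $\psi(\beta_0)\ge\theta\beta_0$. So $\beta_0<\beta_1$, and $\theta\beta_0\le\psi(\beta)<\theta\beta$ on $(\beta_0,\beta_1]$. One line of $\mathcal L$ therefore contains the points $(\beta,\psi(\beta))$ along a sequence $\beta\downarrow\beta_0$. This line passes through $(\beta_0,\theta\beta_0)$ and has slope in $[0,\theta)$, a contradiction. □

## 3 Uniformity of polynomial P-functions

### 3.1 An estimate over the field of Hahn series

In this subsection all blocks are scalars, $Q=[-1,1]^k\subset\mathbb H^k$, and $e_l$ is the $l$th unit vector.

**Definition 3.1** A polynomial map $G:\mathbb H^k\to\mathbb H^k$ of degree at most $d$ is *admissible* if its coefficients have nonnegative valuations and the following hold.

(a) $G$ is a P-function on $Q$, and all principal minors of $\nabla G$ are positive on $Q$.

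(b) $G(0)\in\mathfrak m^k$, and for every real vector $s$ with $|s|=1$ there is an index $i$ with $s_i\bar G_i(s)>0$.

To *freeze* the $j$th variable means to assign it an infinitesimal value and to delete $G_j$. This produces an admissible map in $k-1$ variables, because the index in (b) differs from $j$ when $s_j=0$. The condition on the coefficients also gives
$$v(G(s)-G(s'))\ge v(s-s')\qquad(s,s'\in Q).\tag{4}$$

**Lemma 3.2** *Let $G$ be admissible and $y\in\mathfrak m^k$. Then $G(s)=y$ has exactly one solution in $Q$, and this solution satisfies $|\bar s|<1$.*

*Proof* Apply Lemma 2.2 to $G-y$ on $Q$. The resulting point satisfies $\bar s_i\bar G_i(\bar s)\le0$ for all $i$. By Definition 3.1(b), $|\bar s|<1$, and hence $G(s)=y$. Uniqueness follows from the P-property. □

Fix an admissible $G$, a point $a\in\mathfrak m^k$ and an index $l$. For $t\in\mathfrak m$, define $x(t)\in Q$ and $z(t)$ by
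$$G(x(t))=G(a)+te_l,\qquad z(t)=x(t)-a.\tag{5}$$
By (F2), $x$ is the restriction to $\mathfrak m$ of a continuous semialgebraic map. Only $G_l$ varies along this curve, so the P-property shows that $x_l$ is strictly increasing. The other coordinates need not be monotone, but the next lemma ties together their values on the two halves of the curve.

**Lemma 3.3** *There are a countable set $\Gamma\subset\mathbb R$ and a finite set $\mathcal L$ of lines with slopes of modulus at least $d^{-k}$ such that, for each positive $\beta\notin\Gamma$ and each $j$, one of the following holds.*

(i) *The series $z_j(\tau^\beta)$ and $z_j(-\tau^\beta)$ both vanish or have the same leading term.*

(ii) *They have opposite leading terms, and $(\beta,v(z_j(\tau^\beta)))$ lies on a line of $\mathcal L$.*

*Proof* Choose nonzero polynomials $P_j$ with $P_j(t,z_j(t))=0$. Let Γ be the $\mathbb Q$-span of all exponents that occur in $a$ and in the coefficients of $G,P_1,\dots,P_k$. Fix a positive $\beta\notin\Gamma$.

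If $z_j(\tau^\beta)\ne0$, then two nonzero monomials in the identity $P_j(\tau^\beta,z_j(\tau^\beta))=0$ have the same valuation. Their degrees in the second variable differ, since $\beta\notin\Gamma$. Hence
$$v(z_j(\tau^\beta))=\gamma+q\beta,\tag{6}$$
where $(\gamma,q)$ belongs to a finite subset of $\Gamma\times\mathbb Q$ that is independent of β. Let $\mathcal L$ consist of the corresponding lines with $|q|\ge d^{-k}$.

Put $x=x(\tau^\beta)$ and $\Lambda_0=\Gamma\oplus\mathbb Z\beta$. Let Λ be the group generated by $\Lambda_0$ and the exponents that occur in $x$. Each character $\chi:\Lambda\to\mathbb C^\times$ defines an automorphism
$$T_\chi\Big(\sum c_w\tau^w\Big)=\sum\chi(w)c_w\tau^w$$
of the field of complex series with exponents in Λ. If χ is trivial on $\Lambda_0$, then $T_\chi x$ solves $G(\cdot)=G(a)+\tau^\beta e_l$. This solution is isolated, because $\det\nabla G(T_\chi x)=T_\chi\det\nabla G(x)\ne0$. By the definition of Λ, distinct characters of $\Lambda/\Lambda_0$ give distinct solutions.

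It follows from (F3) that the abelian group $\Lambda/\Lambda_0$ has at most $d^k$ characters. So it has finite order $m\le d^k$. Thus $\Lambda\subset\Gamma\oplus\mathbb Z\beta/m$, and equality holds because $\Lambda_0$ has index $m$ in both groups.

Now take the character $\chi(\gamma+i\beta/m)=(-1)^i$. The point $T_\chi x$ has real coefficients, no negative exponents and the same constant term as $x$. By Lemma 3.2, it lies in $Q$. Moreover,
$$G(T_\chi x)=G(a)+(-1)^m\tau^\beta e_l.$$
If $m$ were even, χ would be a nontrivial character of $\Lambda/\Lambda_0$. Then $x$ and $T_\chi x$ would be distinct points of $Q$ with the same image, which is impossible. Hence $m$ is odd, and $z(-\tau^\beta)=T_\chi z(\tau^\beta)$.

Finally, suppose $z_j(\tau^\beta)\ne0$ and write its valuation as $\gamma+i\beta/m$. If $i$ is even, then (i) holds. If $i$ is odd, the leading terms are opposite. Since $\beta\notin\Gamma$, comparison with (6) gives $|q|=|i|/m\ge d^{-k}$, so (ii) holds. □

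**Proposition 3.4** *Let $G$ be admissible, $a\in\mathfrak m^k$ and $b\in Q$.*

(a) *If $G(b)-G(a)=te_l$, then $v(t)\le d^k\,v(b_l-a_l)$.*

(b) *In general, $v(G(b)-G(a))\le D_k\,v(b-a)$.*

*Proof* Both claims are trivial unless $G(b)-G(a)\in\mathfrak m^k$. For the curve (5), put
$$\psi_j(\beta)=v\Big(\max_{|t|\le\tau^\beta}|z_j(t)|\Big)\qquad(\beta>0).$$
These functions are nonnegative and nondecreasing. If $\psi_j(\beta)\ge\theta\beta$ for all β, then letting $\beta\uparrow v(t)$ gives $v(z_j(t))\ge\theta v(t)$ for all $t\in\mathfrak m$.

(a) The function $z_l$ is strictly increasing and vanishes at $0$. So the maximum defining $\psi_l(\beta)$ is attained at an endpoint, and the two endpoint values have opposite signs. By Lemma 3.3, $(\beta,\psi_l(\beta))$ lies on a line of $\mathcal L$ whenever $\beta\notin\Gamma$. Lemma 2.3 gives $\psi_l(\beta)\ge\beta/d^k$, which proves (a).

(b) We use induction on $k$. The case $k=1$ is (a). Let $k\ge2$, and note that $D_k=d^{k-1}D_{k-1}\ge d^k$. We first consider the curve (5) and an index $j\ne l$.

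*Step 1: the coordinate $x_l$ controls the others.* Let $t,t'\in\mathfrak m$, and suppose that $x(t')\in\mathfrak m^k$. Freeze the $l$th variable at $x_l(t')$. Evaluate the frozen map at the remaining coordinates of $x(t)$ and of $x(t')$. By (4) and (5), the difference of these two values has valuation at least $v(x_l(t)-x_l(t'))$. The induction hypothesis yields
$$v(x_l(t)-x_l(t'))\le D_{k-1}\,v(x_j(t)-x_j(t')).\tag{7}$$
Taking $t'=0$ and using (a), we see that $x(t)\in\mathfrak m^k$ for every $t\in\mathfrak m$. Therefore (7) holds for all $t,t'\in\mathfrak m$.

*Step 2: the coordinate $x_j$ either keeps growing or returns to an earlier value.* Fix a positive $\beta\notin\Gamma$ with $w:=\psi_j(\beta)<\infty$. There are two cases.

*Case 1:* $v(z_j(\tau^\beta)-z_j(-\tau^\beta))=w$. Both endpoint values have valuation at least $w$, so alternative (i) of Lemma 3.3 is excluded. Hence (ii) holds and $v(z_j(\tau^\beta))=w$. Thus $(\beta,w)$ lies on a line of $\mathcal L$.

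*Case 2:* $v(z_j(\tau^\beta)-z_j(-\tau^\beta))>w$. Let $t_1$ maximize $|z_j|$ on $[-\tau^\beta,\tau^\beta]$. Since $v(z_j(t_1)-z_j(0))=w$, we can choose $t^*\in\{0,t_1\}$ such that
$$\Delta=z_j(t^*)-z_j(\tau^\beta)$$
has valuation $w$. The series $z_j(t^*)-z_j(-\tau^\beta)$ has the same leading term as Δ. By the intermediate value theorem, there are $-\tau^\beta<t'<t^*<t''<\tau^\beta$ with
$$x_j(t')=x_j(t'')=x_j(t^*)-\Delta/2.$$
Freeze the $j$th variable at this common value, and apply (a) in $k-1$ variables to $x(t')$ and $x(t'')$. Using also the monotonicity of $x_l$ and (7), we obtain
$$
\begin{aligned}
\beta\le v(t''-t')&\le d^{k-1}\,v(x_l(t'')-x_l(t'))\\
&\le d^{k-1}\,v(x_l(t^*)-x_l(t'))\le d^{k-1}D_{k-1}\,w=D_k\,w.
\end{aligned}
$$

The two cases verify the hypothesis of Lemma 2.3 for $\psi_j$ with $\theta=1/D_k$. Together with (a), this proves
$$v(x(t)-a)\ge v(t)/D_k\qquad(t\in\mathfrak m).\tag{8}$$

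*Step 3: general increments.* Move from $G(a)$ to $G(b)$ by changing one component at a time. By (8), each successive preimage is infinitesimal, so it can serve as the next base point in (5). Each displacement has valuation at least $v(G(b)-G(a))/D_k$. The last preimage is $b$ by injectivity, and (b) follows. □

### 3.2 The dimension-free inequality

**Proposition 3.5** *For each $M\ge1$ there is $c=c(d,k,M)>0$ with the following property. Let $G$ be a real polynomial P-function of degree at most $d$ on $[-1,1]^k$. Suppose that $G(0)=0$, that $|G|\le M$ on this cube, and that $g_G(s,0)\ge1$ whenever $|s|=1$. Then, for $0<|s|\le1$,*
$$g_G(s,0)\ge c|s|^{D_k},\qquad p_G(s,0)\ge c|s|^{D_k+D_{k-1}}.\tag{9}$$

*Proof* The coefficients of such a map are bounded in terms of $d,k,M$. Suppose the first inequality fails for every $c>0$. This is a first-order statement, so by (F1) the inequality also fails over $\mathbb H$ with $c=\tau$. We obtain a map $G$ over $\mathbb H$ that satisfies the hypotheses, and a nonzero $b\in Q$, such that
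$$v(g_G(b,0))\ge N:=1+D_k\,v(b).$$
If $b_iG_i(b)>0$, put $\vartheta_i=0$. Otherwise choose $\vartheta_i\in[0,1]$ with $(1-\vartheta_i)G_i(b)+\vartheta_ib_i=0$. Define
$$G^\vartheta_i(s)=(1-\vartheta_i)G_i(s)+\vartheta_is_i.\tag{10}$$
Then $G^\vartheta$ is a P-function on $Q$, and $|G^\vartheta(b)|=g_G(b,0)$.

We claim that $\tilde G(s)=G^\vartheta(s)+\tau^Ns$ is admissible. It is a P-function on $Q$. The principal minors of its Jacobian are positive, because those of $\nabla G^\vartheta$ are nonnegative. If $s$ is real and $|s|=1$, choose $i$ with $s_iG_i(s)\ge|s_i|>0$. Then $s_i\tilde G_i(s)\ge s_i^2$, which verifies Definition 3.1(b). This proves the claim. However, $\tilde G(0)=0$ and $v(\tilde G(b))\ge N>D_kv(b)$, contrary to Proposition 3.4(b). So the first inequality holds.

For the second inequality, let $c_1$ be a constant for the first one in at most $k$ variables. Let $L'=L'(d,k,M)$ be a Lipschitz constant of $G$ on the cube, and put
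$$\eta=\min\{1,c_1/(2L')\}\,|s|^{D_{k-1}}.$$
If $|s_i|\ge\eta$ for all $i$, then $p_G(s,0)\ge c_1\eta|s|^{D_k}$. Otherwise, let $s'$ be $s$ with its entries of modulus less than η replaced by zero. Then $|s'|=|s|$, and $s'$ lies in a proper coordinate subspace. The restriction of $G$ to that subspace, with the other components deleted, satisfies the same hypotheses. So there is $i$ with $|s_i|\ge\eta$ and
$$\operatorname{sgn}(s_i)G_i(s)\ge\operatorname{sgn}(s_i)G_i(s')-L'\eta\ge\tfrac12c_1|s|^{D_{k-1}}.$$
In both cases, $p_G(s,0)\ge\frac12c_1\eta|s|^{D_k}$. □

We can now state the main theorem.

**Theorem 3.6** *For each $M\ge1$ there is $c=c(d,r,M)>0$, independent of $n_1,\dots,n_r$, with the following property. Let $F$ be a polynomial map of degree at most $d$ with the Cartesian P-property on $B(a,R)$. Put*
$$\omega=\inf_{|x-a|=R}g_F(x,a)>0,$$
*and suppose that $|F(x)-F(a)|\le M\omega$ on $B(a,R)$. Then, for all $x\in B(a,R)\setminus\{a\}$,*
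$$g_F(x,a)\ge c\,\omega\Big(\frac{|x-a|}{R}\Big)^{D_r},\qquad p_F(x,a)\ge c\,\omega R\Big(\frac{|x-a|}{R}\Big)^{D_r+D_{r-1}}.$$

*Proof* Write $x^\nu-a^\nu=Rb_\nu h^\nu$ with unit vectors $h^\nu$ and $b\in[0,1]^r$. Define $G:\mathbb R^r\to\mathbb R^r$ by
$$G_\nu(s)=\big\langle h^\nu,\;F_\nu\big(a+R(s_1h^1,\dots,s_rh^r)\big)-F_\nu(a)\big\rangle.\tag{11}$$
The map $G/\omega$ satisfies the hypotheses of Proposition 3.5 with $k=r$. Since $g_F(x,a)=g_G(b,0)$ and $p_F(x,a)=R\,p_G(b,0)$, the theorem follows from (9). □

**Corollary 3.7** *Let $F$ be a polynomial map of degree at most $d$ with the Cartesian P-property on an open set Ω. For each compact $S\subset\Omega$ there is $\rho>0$ such that, for all distinct $x,y\in S$,*
$$g_F(x,y)\ge\rho|x-y|^{D_r}\tag{12}$$
*and $p_F(x,y)\ge\rho\|x-y\|^{D_r+D_{r-1}}$.*

*Proof* Choose $R>0$ such that $B(y,R)\subset\Omega$ for all $y\in S$. By compactness, ω is bounded below and $M$ can be chosen uniformly for these balls. Theorem 3.6 then handles the pairs with $|x-y|\le R$. On the remaining pairs, $g_F$ and $p_F$ have positive lower bounds. □

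We say that the blocks are *coupled linearly* if $F_\nu(x)=f_\nu(x^\nu)+\sum_{\nu'\ne\nu}A_{\nu\nu'}x^{\nu'}$ for some polynomial maps $f_\nu$ and matrices $A_{\nu\nu'}$. For such maps the exponent can be improved.

**Proposition 3.8** *If, in addition, the blocks are coupled linearly, then (12) holds with $d^r$ in place of $D_r$.*

*Proof* Take $R$ as in the preceding proof. Let $\mathcal G$ be the family of maps obtained by applying (10) to (11), for $a\in S$, all unit vectors $h^\nu$, and $\vartheta\in[0,1]^r$. This is a compact family of P-functions on $[-1,1]^r$ that vanish at $0$. Choosing ϑ as in Proposition 3.5, we see that it suffices to prove $|G(s)|\ge c|s|^{d^r}$ for $G\in\mathcal G$ and $|s|\le1$. By compactness, we may assume that $G$ is close to a fixed $G^0\in\mathcal G$ and that $s$ is close to $0$.

Let $I$ be the set of indices ν for which $G^0_\nu$ is linear. The coefficient matrix of these components in the variables $s_I$ is nonsingular, by the P-property. After eliminating $s_I$ from $G^0=0$, the remaining equations have leading forms $c_\nu s_\nu^{d_\nu}$ with $c_\nu\ne0$ and $d_\nu\ge2$. Hence $G^0$ has finitely many complex zeros. By (F3), its zero at the origin has multiplicity $m\le d^r$.

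We use the local theory of finite holomorphic maps [7, Chap. 5]. There is a ball $V\subset\mathbb C^r$ about $0$ such that, for $(G,y)$ near $(G^0,0)$, the equation $G(z)=y$ has exactly $m$ solutions in $V$, counted with multiplicity. Moreover, the monic polynomials
$$P_\nu(\zeta;G,y)=\prod_{z\in V,\ G(z)=y}(\zeta-z_\nu)$$
have coefficients that are holomorphic in $(G,y)$.

Choose $\delta\in(0,1)$ with $[-\delta,\delta]^r\subset V$. The numbers $g_G(s',0)$, for $G\in\mathcal G$ and $|s'|=\delta$, have a positive infimum $\omega'$. By Lemma 2.2, every real $y$ with $|y|<\omega'$ has a preimage in this cube. Put $y=G(s)$. The preimages of $\lambda y$, for $0\le\lambda\le1$, form a continuous path from $0$ to $s$, and their νth coordinates are roots of $P_\nu(\cdot;G,\lambda y)$. Therefore
$$|P_\nu(\zeta;G,0)|\le C|y|\quad\text{for all }\zeta\text{ between }0\text{ and }s_\nu.$$
By Chebyshev's inequality, a monic polynomial of degree $m$ has maximum modulus at least $(\ell/4)^m$ on an interval of length ℓ. Thus $(|s_\nu|/4)^m\le C|G(s)|$ for every ν. □

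## 4 Error bounds and the smoothing power penalty method

### 4.1 Convergence analysis

In this subsection, $x_*$ solves (1), and $F$ is a polynomial map of degree at most $d$ with the Cartesian P-property on an open set $\Omega\ni x_*$. We put $D=d^r$ if the blocks are coupled linearly, and $D=D_r$ otherwise. Fix $R>0$ with $B(x_*,2R)\subset\Omega$. By Sect. 3.2, there is $\rho>0$ such that
$$g_F(x,y)\ge\rho|x-y|^D\qquad(x,y\in B(x_*,2R),\ x\ne y).\tag{13}$$
Let $[\cdot]_+$ be the projection onto $\mathcal K$, and define the natural residual by $\operatorname{Res}(x)=|x-[x-F(x)]_+|$.

**Theorem 4.1** *There is $C>0$ such that $|x-x_*|\le C\operatorname{Res}(x)^{1/D}$ for all $x$ near $x_*$.*

*Proof* Put $\hat x=[x-F(x)]_+$ and $\hat y=F(x)-(x-\hat x)$. These are orthogonal vectors in $\mathcal K$, as are $x_*$ and $F(x_*)$. Hence
$$\langle\hat x^\nu-x_*^\nu,\hat y^\nu-F_\nu(x_*)\rangle\le0\qquad\text{for all }\nu.$$
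For $x$ near $x_*$ we have $\hat x\in B(x_*,R)$, so (13) gives
$$\rho|\hat x-x_*|^D\le|F(\hat x)-\hat y|\le C'|x-\hat x|.$$
Since $|x-\hat x|=\operatorname{Res}(x)\le1$ near $x_*$, the triangle inequality completes the proof. □

**Theorem 4.2** *Let Assumption 2.1 hold, fix $\sigma>0$, and put $\varepsilon=\alpha^{-1/\sigma}+\alpha\mu^\sigma$. There are $\varepsilon_0,C>0$ such that, whenever $\varepsilon\le\varepsilon_0$, equation (2) has exactly one solution $x_{\mu,\alpha}$ in Ω, and*
$$|x_{\mu,\alpha}-x_*|\le C\varepsilon^{1/D}.\tag{14}$$
*Moreover, every $x\in B(x_*,R)$ then satisfies*
$$|x-x_*|\le C\big(\varepsilon+|H_{\mu,\alpha}(x)|\big)^{1/D}.\tag{15}$$

*Proof* Write $H=H_{\mu,\alpha}$ and $f=\alpha\phi^-(\mu,\cdot)^\sigma$. We may assume $\varepsilon\le1$, so that $\mu\le\alpha^{-1/\sigma}\le\varepsilon$.

We first construct an approximate zero of $H$. In each block, let $a_i$ and $b_i$ be the coefficients of $x_*^\nu$ and $F_\nu(x_*)$ in a common frame. A scalar block has one such pair.

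If $b_i=0$, put $\hat a_i=a_i$. Then $0\le f(\hat a_i)\le\kappa^\sigma\varepsilon$.

If $b_i>0$, then $a_i=0$, and for small ε we have
$$f(0)\le b_i\le f\big(-(b_i/\alpha)^{1/\sigma}-\kappa\mu\big).$$
So there is $\hat a_i=O(\varepsilon)$ with $f(\hat a_i)=b_i$.

Let $\hat x$ have the coefficients $\hat a_i$ in the same frames. Then $|\hat x-x_*|=O(\varepsilon)$ and $|H(\hat x)|=O(\varepsilon)$. For small ε, Lemma 2.1 and (13) give
$$\rho|x-\hat x|^D\le g_H(x,\hat x)\le|H(x)|+|H(\hat x)|$$
for all $x\in B(x_*,2R)\setminus\{\hat x\}$. This proves (15).

Now apply Lemma 2.2 to $H$ on $B(\hat x,R)$. The resulting point $x$ either equals $\hat x$ or satisfies $g_H(x,\hat x)\le|H(\hat x)|$. In both cases, $\rho|x-\hat x|^D\le|H(\hat x)|$. So $|x-\hat x|<R/2$ for small ε, and hence $H(x)=0$. Estimate (14) follows from (15). The zero is unique in Ω, because $g_H\ge g_F>0$ there. □

In particular, the choice $\mu\le\alpha^{-(1+\sigma)/\sigma^2}$ gives the rate $O(\alpha^{-1/(\sigma D)})$. By (15), this rate persists when (2) is solved in $B(x_*,R)$ only to accuracy $O(\alpha^{-1/\sigma})$.

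### 4.2 Examples

**Example 1 (Optimality of the exponents)** Let $d$ be odd and let $\mathcal K=\mathcal K^2\times\mathcal K^1\times\cdots\times\mathcal K^1$ have $r$ factors. With $u^{(i)}=\frac12(1,(-1)^i)$, introduce coordinates $t_0,\dots,t_r$ by
$$x^1=t_0u^{(1)}+(1+t_1)u^{(2)},\qquad x^\nu=1+t_\nu\quad(2\le\nu\le r).$$
Define
$$F_1=(1+t_0+t_1)u^{(1)}+(t_1^d-t_0)u^{(2)},\qquad F_\nu=t_\nu^d-t_{\nu-1}\quad(2\le\nu\le r).$$
The blocks are coupled linearly. Each $F_\nu$ is strictly monotone in $x^\nu$ and independent of the later blocks. Considering the first block in which two points differ shows that $F$ has the Cartesian P-property on $\mathbb R^n$. The solution $x_*$ is given by $t_0=\cdots=t_r=0$.

Take $t_0=0$ and $t_\nu=t^{d^{r-\nu}}$ for $\nu\ge1$, with $t>0$ small. Then $|x-x_*|\ge t/\sqrt2$, while
$$\operatorname{Res}(x)=g_F(x,x_*)=t^{d^r}/\sqrt2,\qquad p_F(x,x_*)=t^{d^r+d^{r-1}}/2.$$
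So no number below $d^r$ can serve as $D$ in (13) or Theorem 4.1, and no number below $d^r+d^{r-1}$ can serve as ξ. Since $D_1=d$ and $D_2=d^2$, both exponents in Theorem 3.6 are optimal for $r\le2$.

For this map, equation (2) reads
$$1+t_0+t_1=\alpha\phi^-(\mu,t_0)^\sigma,\qquad t_\nu^d-t_{\nu-1}=\alpha\phi^-(\mu,1+t_\nu)^\sigma\quad(1\le\nu\le r).$$
Let $\alpha\to\infty$ with $\alpha\mu^\sigma=o(\alpha^{-1/\sigma})$. By Theorem 4.2, every $t_\nu$ tends to zero. Assumption 2.1 and the first equation give $t_0\sim-\alpha^{-1/\sigma}$. The other equations give $t_\nu^d=t_{\nu-1}+o(\alpha^{-1/\sigma})$. Hence $t_r\sim-\alpha^{-1/(\sigma d^r)}$, and the rate (14) is attained.

For $d\ge3$, this map is not a uniform ξ-P function on $\mathbb R^n$ for any ξ. Indeed, varying $t_0$ alone forces $\xi=2$, which we have just excluded. It therefore lies outside the hypothesis of [14].

**Example 2 (Injectivity is not enough)** Let $d\ge3$ be odd, $\mathcal K=\mathcal K^n$ and $x_*=(1,0,\dots,0)$. With $t=x-x_*$, put
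$$F(x)=(t_1^d,\ t_2^d-t_1,\ \dots,\ t_n^d-t_{n-1}).$$
This is a polynomial homeomorphism of $\mathbb R^n$, and $x_*$ is an isolated solution of (1). Near $x_*$ we have $\operatorname{Res}(x)=\|F(x)\|$. On the curve $t_i=s^{d^{n-i}}$, with $s>0$ small, the residual equals $s^{d^n}$ and $\|x-x_*\|\ge s$. Thus, without the Cartesian P-property, the error bound exponent can be exponentially small in $n$ even for a single cone.

## 5 Conclusions

For polynomial maps, the Cartesian P-property on an open set implies the uniform ξ-P property on compact subsets, with an exponent determined by the degree and the number of blocks. Near a solution of the SOCCP in that set, this yields error bounds and penalty convergence rates whose exponents do not depend on the sizes of the cones. For odd degree, the exponents in these bounds are optimal for one or two cones, and for any number of linearly coupled cones.

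Two questions remain open. For general maps with $r\ge3$ and odd $d$, we only know that the optimal $D$ lies between $d^r$ and $d^{1+r(r-1)/2}$. Also, our error bounds need the P-property on a full neighbourhood of the solution, and we have not treated maps that have it only on $\mathcal K$.
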